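# Minimax Off-Policy Evaluation under Arbitrary Lower Bounds on the Behavior Policy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ma, Zhu, Jiao and Wainwright determined the minimax risk of off-policy evaluation in multi-armed bandits, up to a universal constant and for all sample sizes, when the behavior policy is known exactly. We remove the assumption of exact knowledge. First, given any lower bounds on the action probabilities, we characterize the minimax risk up to a universal constant by a convex program, for every target policy and sample size. Their theorem is the case in which the lower bounds sum to one. Second, we evaluate the program for general target policies when exploration is weak. For example, consider the uniform target on $k$ actions, $n$ samples, and minimum probability $\nu\le\min\{\frac1{2k},\frac{\log k}{20n}\}$. The risk is then of order $k^{-\Phi(\pi\sqrt{n\nu/\log k})}$, where $\Phi(z)$ is the semicircle measure of $[-z,z]$. Previously only the order of its logarithm was known. Third, we attain this rate without knowing $\nu$, up to a factor that is at most polylogarithmic and is constant when $n\nu\le\log k/(\log\log k)^2$.

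## 1 Introduction

Off-policy evaluation (OPE) asks for the value of a target policy when the data were collected under another policy, called the behavior policy. Its difficulty depends on how well the behavior policy covers the target, and on how much the statistician knows about it. A logging system may follow a documented rule most of the time and an undocumented one otherwise. It may also guarantee nothing beyond some forced exploration. In both cases, what is known is a lower bound on the probability of each action. We call the vector of these bounds a *floor*.

### 1.1 Gaps in the finite-sample theory

Our starting point is the work of Ma et al. [MZJW22] on bandits with bounded rewards.

**Exact versus partial knowledge.** Their Theorem 1, together with their analysis of the Switch estimator, identifies the minimax risk up to a universal constant. It requires the behavior policy to be known exactly. Is there an equally precise result when only a floor is known?

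**The risk versus its logarithm.** For a constant floor $\nu\ll(\log k)/n$, their Theorems 5 and 6 give a lower bound with the term $\exp(-200\sqrt{n\nu\log k})$ and an upper bound with the term $\exp(-c\sqrt{n\nu\log k})$, for a small constant $c$. The ratio of these terms is unbounded. The upper bound also assumes a de-localized target and is stated under Poisson sampling.

**Adaptation.** Their Chebyshev estimator takes $\nu$ as an input, and they ask whether this can be avoided.

### 1.2 Contributions and organization

Theorem 1 characterizes the minimax risk for every floor, target and sample size. Theorem 2 and Corollary 1 evaluate it explicitly, still up to a universal constant, when exploration is weak. In particular, for the uniform target the correct constant in the exponent above is $4$. Theorem 3 gives an adaptive estimator for that target.

Section 2 sets up the problem and Section 3 states the results. Section 4 proves them from four lemmas, which are established in the appendices.

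### 1.3 Related work

**Finite-sample analysis of OPE.** Minimax bounds for a known behavior policy were developed by Li et al. [LMS15] and Wang et al. [WAD17], and extended to all sample sizes in [MZJW22]. Later work treats kernel reward classes without overlap [MDWB23], adaptively collected data [LM24], and treatment effects with many discrete covariates [ZBHK24]. We know of no earlier constant-factor characterization for general floors.

**Duality in functional estimation.** The connection between testing lower bounds and optimal estimators of linear functionals appears in [DL91, JN09, VV11]. Closest to our approach are Polyanskiy and Wu [PW19], who dualize a $\chi^2$ version of Le Cam's method and evaluate the resulting programs by complex analysis. Lemma 1 adapts their duality argument.

Two further steps are needed here. The value of the target fluctuates too much under a product prior, so we test using only its unobserved part. Also, the usual passage from Poisson to multinomial sampling changes $n$ by a constant factor, which can change our risk by an unbounded factor. Lemma 2 avoids any change in $n$.

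**Estimating the unseen.** Our estimators have the same form as the Chebyshev estimator of [MZJW22], which builds on Wu and Yang [WY19]. Our weights and priors come from contour integrals instead of polynomial approximation. For adaptation we use Lepski's method [Lep90] in its interval-intersection form [GN97].

**Notation.** The relations $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide universal constants. We write $p_j(\lambda)=e^{-\lambda}\lambda^j/j!$, and $\sigma[j]=\int p_j\,d\sigma$ for a finite signed measure $\sigma$ on $[0,\infty)$. The point mass at $x$ is $\delta_x$, and $0/0=0$. Without a subscript, $\pi$ is the usual constant.

## 2 Background and problem formulation

### 2.1 Bandits with a floor on the behavior policy

There are $k\ge2$ actions. Action $a$ has an unknown reward distribution on $[-1,1]$ with mean $r(a)$. For rewards in $[0,r_{\max}]$, all risks below are multiplied by $r_{\max}^2/4$.

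We observe $n\ge1$ independent action–reward pairs, with actions drawn from $\pi_{\mathsf b}$. The goal is to estimate $V=\sum_a\pi_{\mathsf t}(a)r(a)$ for a given target policy $\pi_{\mathsf t}$.

A floor is a vector $\nu\ge0$ with $\sum_a\nu(a)\le1$. Let $\Pi(\nu)$ be the set of policies with $\pi_{\mathsf b}(a)\ge\nu(a)$ for all $a$, and define
$$
\mathcal R^\star=\inf_{\widehat V}\ \sup_{\pi_{\mathsf b}\in\Pi(\nu)}\ \sup_{\text{rewards}}\ \mathbb E(\widehat V-V)^2 .
$$
For instance, $\nu=(1-\varepsilon)\pi_0$ describes a known policy $\pi_0$ subject to arbitrary $\varepsilon$-contamination. We abbreviate
$$
w_a=\pi_{\mathsf t}(a),\qquad x_a=n\nu(a),\qquad D^2=\sum_a\frac{w_a^2}{1+x_a}.
$$

### 2.2 Reweighted plug-in estimators

Let $N_a$ be the number of observations of action $a$. Let $\widehat r(a)$ be their mean reward, or zero if $N_a=0$. Write $\mathcal U$ for the set of bounded real sequences $(u_j)_{j\ge0}$ with $u_0=1$. Given $u^1,\dots,u^k\in\mathcal U$, set
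$$
\widehat V_u=\sum_a w_a\,\widehat r(a)\,(1-u^a_{N_a}). \tag{1}
$$
Its bias and variance are governed by
$$
g_u(\lambda)=\sum_{j\ge0}u_jp_j(\lambda),\qquad v_u(\lambda)=\sum_{j\ge1}u_j^2p_j(\lambda).
$$

We apply (1) to the first $N$ observations, where $N$ is drawn from $\mathsf{Poi}(n)$ conditioned on $N\le n$. The integer $n$ is a median of $\mathsf{Poi}(n)$ [Cho94]. The risk is therefore at most twice the risk in the *Poisson model*, where the counts $N_a\sim\mathsf{Poi}(n\pi_{\mathsf b}(a))$ are independent. Averaging over $N$ removes the randomization without increasing the risk.

## 3 Main results

### 3.1 The minimax risk for an arbitrary floor

Let $\Lambda=\{\lambda\in\mathbb R^k:\lambda_a\ge x_a\text{ for all }a,\ \sum_a\lambda_a\le n\}$. Consider the convex program
$$
\Psi=\inf_{u^1,\dots,u^k\in\mathcal U}\ \max_{\lambda\in\Lambda}\Big\{\sum_a w_a|g_{u^a}(\lambda_a)|+\Big(\sum_a w_a^2v_{u^a}(\lambda_a)\Big)^{1/2}\Big\}. \tag{2}
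$$

**Theorem 1.** *There is a universal constant $c>0$ such that, for all $n\ge1$, $k\ge2$, target policies $\pi_{\mathsf t}$ and floors $\nu$,*
$$
c\,(\Psi^2+D^2)\le\mathcal R^\star\le6\Psi^2+18D^2 .
$$
*Any weights that solve (2) within a constant factor make the estimator (1) minimax rate-optimal.*

The proof is in Section 4.1.

**The case of a known behavior policy.** If $\nu=\pi_{\mathsf b}$, then $\Lambda=\{x\}$ and
$$
\Psi^2+D^2\asymp\min_{S\subseteq[k]}\Big\{\pi_{\mathsf t}(S)^2+\sum_{a\notin S}\frac{w_a^2}{x_a}\Big\}. \tag{3}
$$
The right side is the rate in Theorem 1 and Proposition 2 of [MZJW22].

For the upper bound in (3), use $u^a=(1,0,0,\dots)$ on $S$. Off $S$, use $u^a_j=-1/(e^{x_a}-1)$ for $j\ge1$, which gives $g_{u^a}(x_a)=0$ and $v_{u^a}(x_a)\le1/x_a$.

For the lower bound, fix any weights and take $S=\{a:x_a\le1,\ |g_{u^a}(x_a)|\ge1/(2e)\}$. Cauchy–Schwarz gives $e^{-x}\le|g_u(x)|+\sqrt{xv_u(x)}$. Hence $v_{u^a}(x_a)\gtrsim1/x_a$ for the other actions with $x_a\le1$. Actions with $x_a>1$ are covered by $D^2$.

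### 3.2 What is the value of the program?

For $x,L\ge0$, define
$$
U(x,L)=\inf_{0<q\le1/2}\{Lq+\pi x\cot(\pi q)\}. \tag{4}
$$
If $0<\pi^2x\le L$, the minimizer $q_*$ satisfies $\sin(\pi q_*)=\pi\sqrt{x/L}$, and
$$
U(x,L)=\frac L2\,\Phi\big(\pi\sqrt{x/L}\big),\qquad \Phi(z)=\frac2\pi\Big(\arcsin z+z\sqrt{1-z^2}\Big).
$$
If $\pi^2x>L$, then $U=L/2$. The function $U$ is continuous, homogeneous of degree one, and nondecreasing in each argument. It satisfies $U\le\min\{L/2,2\sqrt{xL}\}$, and $L/2-U(x,L)$ is nondecreasing in $L$.

**Theorem 2.** *Suppose that $\sum_a\nu(a)\le1/2$, and that*
$$
x_a\le1+\tfrac1{12}\log\big(\|w\|_2/w_a\big)\qquad\text{whenever }w_a>0. \tag{5}
$$
*Then $\mathcal R^\star\asymp W^2$, where*
$$
W=\sup\Big\{\sum_a w_ae^{-U(x_a,L_a)}:\ \sum_a e^{-L_a}\le1\Big\}. \tag{6}
$$

The proof is in Section 4.2. It gives explicit weights, and shows that a single scalar equation determines $W$ within a factor of two. When $n\nu(a)\le1$ for all $a$, condition (5) holds for every target, however localized.

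**Corollary 1.** *Let $\pi_{\mathsf t}$ be uniform and let the floor be a constant $\nu\le1/(2k)$. If $n\nu\le(\log k)/20$, then*
$$
\mathcal R^\star\asymp k^{-\Phi(\pi\sqrt{n\nu/\log k})}. \tag{7}
$$
*The lower bound holds for every target policy. The upper bound extends to $n\nu\le(\log k)/10$.*

When $n\nu=o(\log k)$, the rate (7) equals $\exp(-(4+o(1))\sqrt{n\nu\log k})$. At $n\nu=(\log k)/10$, the upper bound is $O(k^{-0.999})$, whereas the plug-in estimator has worst-case squared bias of order $k^{-0.2}$.

### 3.3 Must the floor be known?

**Theorem 3.** *Let $\pi_{\mathsf t}$ be uniform. There is an estimator $\widehat V$, depending only on $n$, $k$ and the data, such that for every constant floor $\nu$ with $n\nu\le(\log k)/20$,*
$$
\sup_{\pi_{\mathsf b}\in\Pi(\nu)}\ \sup_{\text{rewards}}\ \mathbb E(\widehat V-V)^2\lesssim(\log k)^{5\sqrt{n\nu/\log k}}\;k^{-\Phi(\pi\sqrt{n\nu/\log k})}.
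$$

The proof is in Section 4.3. Within the range of Corollary 1, this estimator is minimax rate-optimal simultaneously for all $n\nu\le\log k/(\log\log k)^2$.

## 4 Proofs

### 4.1 Proof of Theorem 1

**Upper bound.** Work in the Poisson model with $\lambda=n\pi_{\mathsf b}\in\Lambda$. The variables $\widehat r(a)(1-u^a_{N_a})$ are independent, and their biases are $-r(a)g_{u^a}(\lambda_a)$. We have
$$
\mathbb E[N_a^{-1};N_a\ge1]\le2\,\mathbb E(N_a+1)^{-1}\le4/(1+\lambda_a).
$$
Conditioning on $N_a$ therefore bounds the variance of the $a$th variable by
$$
\mathbb E\Big[\frac{(1-u^a_{N_a})^2}{N_a};N_a\ge1\Big]+\mathbb E(u^a_{N_a})^2\le3v_{u^a}(\lambda_a)+\frac9{1+\lambda_a}.
$$
The Poisson risk is thus at most $9D^2$ plus three times the squared objective in (2). The conversion in Section 2.2 costs a factor of two.

**Dual variables.** A *pair* $(\mu,\sigma)$ consists of a probability measure $\mu$ on $[0,\infty)$ and a signed measure $\sigma$ with $|\sigma|\le\mu$. Its *information* is
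$$
I(\mu,\sigma)=\sum_{j\ge1}\frac{\sigma[j]^2}{\mu[j]}.
$$
A family of pairs $(\mu_a,\sigma_a)_{a\in[k]}$ is *admissible* if each $\mu_a$ is supported on $[x_a,\infty)$ and
$$
\sum_a\int\lambda\,d\mu_a\le n,\qquad\sum_aI(\mu_a,\sigma_a)\le1 .
$$
The *gap* of a family is $\Gamma=\sum_aw_a\sigma_a[0]$.

**Lemma 1.** *Some admissible family has $\Gamma\ge3\Psi/4$.*

This is proved in Appendix A.1. It remains to establish
$$
D^2+1/n\lesssim\mathcal R^\star \tag{8}
$$
and
$$
\Gamma\lesssim\sqrt{\mathcal R^\star}\qquad\text{for every admissible family.} \tag{9}
$$

**Proof of the bound (8).** Fix $\pi_{\mathsf b}\in\Pi(\nu)$ and $\theta\in[-1,1]^k$ with $n\sum_a\pi_{\mathsf b}(a)\theta_a^2\le1$. Compare $\pm1$-valued rewards with means $\theta$ to those with means zero. The two sample laws satisfy
$$
1+\chi^2=\Big(1+\sum_a\pi_{\mathsf b}(a)\theta_a^2\Big)^n\le e.
$$
By Cauchy–Schwarz, an estimator with worst-case risk $R$ has $|\mathbb E_\theta\widehat V|\le\sqrt{eR}$. Hence $|\sum_aw_a\theta_a|\le(1+\sqrt e)\sqrt R$.

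The choice $\theta_a\equiv n^{-1/2}$ gives $1/n\lesssim\mathcal R^\star$. Next, let $a_0$ minimize $w_a^2/(1+x_a)$, and let $\pi_{\mathsf b}$ agree with $\nu$ off $a_0$. Take $\theta_{a_0}=0$, and $\theta_a=w_a/((1+x_a)D)$ otherwise. This choice is feasible and has $\sum_aw_a\theta_a\ge D/2$, which proves (8).

**Proof of the bound (9).** Independent draws from the measures $\mu_a$ need not normalize to a policy in $\Pi(\nu)$. The next lemma, proved in Appendix A.2, repairs this without changing $n$ or $\nu$.

**Lemma 2.** *Fix an admissible family with gap $\Gamma$, and $\eta\in(0,1/6]$. There are pairs $(\tilde\mu_a,\tilde\sigma_a)$, with $\tilde\mu_a$ supported on $[x_a,\infty)$, such that:*

*(a) $\sum_aI(\tilde\mu_a,\tilde\sigma_a)\lesssim\eta$;*

*(b) their gap satisfies $\tilde\Gamma\ge\frac\eta{10}(\Gamma-D-2n^{-1/2})$;*

*(c) for independent $\lambda_a\sim\tilde\mu_a$, the event $\mathcal G=\{\|\lambda\|_1\ge n,\ \lambda/\|\lambda\|_1\in\Pi(\nu)\}$ has probability at least $1-36\eta$.*

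If $\tilde\Gamma\le0$, then (9) follows from (8) and (b). So assume $\tilde\Gamma>0$.

Independently across actions, draw $\lambda_a\sim\tilde\mu_a$. Given $\lambda_a$, draw a count $N_a\sim\mathsf{Poi}(\lambda_a)$ and an independent sign $\theta_a$. The conditional mean of $\theta_a$ is zero under $\mathbb P_0$ and $(d\tilde\sigma_a/d\tilde\mu_a)(\lambda_a)$ under $\mathbb P_1$. Action $a$ has the deterministic reward $\theta_a$, and we observe $Z=(N_a,\theta_a\mathbf 1\{N_a\ge1\})_{a\in[k]}$.

For $j\ge1$, we have $\mathbb P_1(N_a=j,\theta_a=\pm1)=(\tilde\mu_a[j]\pm\tilde\sigma_a[j])/2$. The two laws of $Z$ therefore satisfy
$$
1+\chi^2=\prod_a\big(1+I(\tilde\mu_a,\tilde\sigma_a)\big).
$$
By (a), their total variation distance is $O(\sqrt\eta)$.

Let $M=\sum_aw_a\theta_a\mathbf 1\{N_a=0\}$ be the unobserved part of $V$, so that $V-M$ is a function of $Z$. Then $\mathbb E_0M=0$ and $\mathbb E_1M=\tilde\Gamma$. Under either law,
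$$
\operatorname{Var}M\le\sum_aw_a^2e^{-x_a}\le D^2 .
$$

Take any estimator $\widehat V$ with worst-case risk $R$, and put $N=\sum_aN_a$. When $N\ge n$, order the observations uniformly at random and apply $\widehat V$ to the first $n$. Given $(\lambda,\theta,N)$, these are independent samples under the policy $\lambda/\|\lambda\|_1$. Consider the test
$$
\mathcal E=\{N\ge n,\ \widehat V-(V-M)>\tilde\Gamma/2\},
$$
which uses only $Z$ and auxiliary randomness.

On $\mathcal G$, we have $\mathbb P(N\ge n\mid\lambda)\ge1/2$, and the risk bound $R$ applies. Chebyshev's inequality at level $\tilde\Gamma/4$, applied to $\widehat V-V$ and to $M$, gives
$$
\mathbb P_1(\mathcal E)\ge\frac{1-36\eta}2-\frac{16(R+D^2)}{\tilde\Gamma^2},\qquad
\mathbb P_0(\mathcal E)\le36\eta+\frac{16(R+D^2)}{\tilde\Gamma^2}.
$$
Since $\mathbb P_1(\mathcal E)-\mathbb P_0(\mathcal E)\lesssim\sqrt\eta$, a small universal $\eta$ yields $\tilde\Gamma^2\le128(R+D^2)$. Together with (b) and (8), this proves (9). ∎

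### 4.2 Proofs of Theorem 2 and Corollary 1

The following lemmas solve the single-action problem from both sides. They are proved in Appendices B and C.

**Lemma 3.** *If $0\le x\le L/10$, there is $u\in\mathcal U$ with*
$$
\sup_{\lambda\ge x}|g_u(\lambda)|\lesssim e^{-U(x,L)},\qquad\sup_j|u_j|\lesssim e^{L/2-U(x,L)}.
$$

**Lemma 4.** *If $0\le x\le L/20$, there is a pair $(\mu,\sigma)$ supported on $[x,\infty)$ with*
$$
\int\lambda\,d\mu\le2x,\qquad I(\mu,\sigma)\le e^{-L},\qquad\sigma[0]\gtrsim e^{-U(x,L)}.
$$

**Proof of Corollary 1.** Take $x=n\nu$ and $L=\log k$ for every action. Lemma 4 gives an admissible family with $\Gamma\gtrsim e^{-U(x,L)}$, whatever the target, so (9) gives the lower bound. For the uniform target, Lemma 3 gives $\Psi\lesssim e^{-U(x,L)}$, and $D^2\le1/k\le e^{-2U(x,L)}$. Theorem 1 gives the upper bound. ∎

**Lower bound in Theorem 2.** Actions with $w_a=0$ receive the pair $(\delta_{x_a},0)$ and are omitted from the sums below. Let $W_0$ be the supremum (6) under the additional constraints $L_a\ge20x_a$. Since $2\sum_ax_a\le n$, Lemma 4 and (9) give $W_0^2\lesssim\mathcal R^\star$. We show that $W\lesssim W_0$.

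Put $\kappa=20-2U(1,20)\approx3.72$ and $Y^2=\sum_aw_a^2e^{\kappa x_a}$. By homogeneity and the monotonicity of $L/2-U$,
$$
e^{-U(x,L)}\ge e^{(\kappa x-L)/2}\quad\text{if }L\ge20x, \tag{10}
$$
and the reverse inequality holds if $L\le20x$.

Choose $e^{-L_a}=e^{-24}w_a^2e^{\kappa x_a}/Y^2$. By (5),
$$
L_a\ge24+2\log(\|w\|_2/w_a)-4x_a\ge20x_a,
$$
so (10) gives $W_0\ge e^{-12}Y$. At any feasible point of (6), the actions with $L_a<20x_a$ contribute at most $Y$, by the reverse of (10) and Cauchy–Schwarz. Therefore $W\le W_0+Y\lesssim W_0$.

**Upper bound in Theorem 2.** The map $L\mapsto L-U(x,L)$ increases continuously and strictly from $0$ to $\infty$. For each $W'\ge\max_aw_a$, there are thus unique $L_a\ge0$ with
$$
w_ae^{-U(x_a,L_a)}=W'e^{-L_a}.
$$
The sum $\sum_ae^{-L_a}$ is continuous in $W'$, starts at a value of at least one, and tends to zero. Choose $W'$ so that it equals one. Then
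$$
\sum_aw_ae^{-U(x_a,L_a)}=W'\le W,\qquad\sum_aw_a^2e^{L_a-2U(x_a,L_a)}=W'^2 .
$$
Take $u^a$ from Lemma 3 with parameters $(x_a,\max\{L_a,20x_a\})$. The first term of (2) is $O(W')$, and the second is $O(W'+Y)$. Since $D\le Y\lesssim W$, Theorem 1 gives $\mathcal R^\star\lesssim W^2$.

Finally, $e^{-U(x_a,L)}\le e^{-U(x_a,L_a)}(1+e^{(L_a-L)/2})$ for every $L\ge0$. Cauchy–Schwarz then gives $W\le2W'$, as claimed after the theorem. ∎

### 4.3 Proof of Theorem 3

We may assume $k\ge3$ and work in the Poisson model. Let $L=\log k$ and $L'=L-\log L\ge L/2$. Define $0=x^{(0)}<\dots<x^{(J)}\le L/20$ by $U(x^{(i)},L')=i$, with $J$ as large as possible. Then $J\le L/2$.

Let $\widehat V_i$ be the estimator (1) with the weights of Lemma 3 at $(x^{(i)},L')$. Its $k$ summands are independent and bounded by $O(e^{-i}/\sqrt{kL})$. If $x^{(i)}\le n\nu$, its bias is $O(e^{-i})$. By Hoeffding's inequality, there is a universal $C$ such that, for each such $i$, the interval
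$$
\mathcal I_i=[\widehat V_i-Ce^{-i},\ \widehat V_i+Ce^{-i}]
$$
misses $V$ with probability at most $2k^{-2}$.

Take the largest $i$ for which $\mathcal I_0\cap\dots\cap\mathcal I_i$ is nonempty. Output the midpoint of this intersection, clipped to $[-1,1]$.

Let $i_*$ be the largest index with $x^{(i_*)}\le n\nu$. Outside an event of probability $O(1/k)$, the intervals $\mathcal I_0,\dots,\mathcal I_{i_*}$ all contain $V$, and the error is at most $2Ce^{-i_*}$. Since $i_*>U(n\nu,L')-1$, the risk is $O(e^{-2U(n\nu,L')})$.

This proves the claim when $\nu=0$. Otherwise, the minimizer $q'$ in (4) at $(n\nu,L')$ satisfies
$$
q'\le\tfrac\pi2\sqrt{n\nu/L'}\le\tfrac52\sqrt{n\nu/L},
$$
and $U(n\nu,L)\le U(n\nu,L')+q'\log L$. The stated bound follows. ∎

## 5 Discussion

The constant-factor characterization of bandit OPE extends from a known behavior policy to an arbitrary floor, and reweighted plug-in estimators are optimal throughout. Two questions remain.

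**Other explicit regimes.** We evaluate (2) only for a known policy and in the ranges of Theorem 2 and Corollary 1. Elsewhere Theorem 1 still holds, but its answer is an infinite-dimensional convex program.

**The exact price of adaptation.** We do not know whether the polylogarithmic factor in Theorem 3 is needed when $n\nu\asymp\log k$. We also have not determined the price for non-uniform targets.

## Appendix A: Auxiliary results for Theorem 1

### A.1 Proof of Lemma 1

We use the minimax theorem of [Fan53]. If a real function on a product of convex sets is concave and continuous in its first argument, which ranges over a compact set, and convex in its second, then $\max\inf=\inf\max$.

We may assume $\Psi>0$. For a probability law $Q$ of $(\lambda,s)\in\Lambda\times\{\pm1\}^k$, let
$$
\mathcal L(Q,u)=\mathbb E_Q\sum_a\big\{w_as_ag_{u^a}(\lambda_a)+w_a^2v_{u^a}(\lambda_a)/\Psi\big\}.
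$$
This is affine and weakly continuous in $Q$, and convex in $u$. The inequality $y/\Psi\ge\sqrt y-\Psi/4$ shows that $\max_Q\mathcal L(Q,u)\ge3\Psi/4$ for every $u$. Hence a single $Q$ satisfies $\mathcal L(Q,u)\ge3\Psi/4$ for all $u$.

Let $\mu_a$ be the law of $\lambda_a$ under this $Q$. If $w_a=0$, put $\sigma_a=0$. Otherwise, put $\sigma_a(B)=\mathbb E_Q[s_a;\lambda_a\in B]$ and choose the bounded weights
$$
u^a_j=-\frac{\Psi\,\sigma_a[j]}{2w_a\,\mu_a[j]},\qquad j\ge1.
$$
With $I=\sum_aI(\mu_a,\sigma_a)$, we obtain $\mathcal L(Q,u)=\Gamma-\Psi I/4$. Thus $\Gamma\ge(3+I)\Psi/4$. Dividing every $\sigma_a$ by $\sqrt{\max\{1,I\}}$ gives the required family. ∎

### A.2 Proof of Lemma 2

Let $m=n-\sum_ax_a$ and $\zeta=\min\{m/n,n^{-1/4}\}$. Call an action $a$ *active* if $a\ne1$ and $x_a\le n^{1/4}$. The inactive actions contribute at most
$$
w_1e^{-x_1}+e^{-n^{1/4}}\le D+n^{-1/2}
$$
to $\Gamma$. In the first two steps we fix an active action and drop its index.

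**Step 1: truncation.** Let $\mu'$ be the law of $\min\{\lambda,\sqrt n\}$ under $\mu$. Let $d\sigma'=\chi\,d\sigma$, where $\chi(\lambda)=(1-\lambda/\sqrt n)_+$. Then $(\mu',\sigma')$ is a pair, and $|\sigma'[0]-\sigma[0]|\le n^{-1/2}$.

For $1\le j\le\sqrt n$, we have $\mu'[j]\ge\mu[j]$, because $p_j$ decreases on $[j,\infty)$. Write
$$
\sigma'[j]=\chi(j)\sigma[j]+\int(\chi(\lambda)-\chi(j))\,p_j\,d\sigma.
$$
Cauchy–Schwarz gives
$$
\frac{\sigma'[j]^2}{\mu'[j]}\le2\frac{\sigma[j]^2}{\mu[j]}+\frac2n\int(\lambda-j)^2p_j\,d\mu .
$$
This also holds for $j>\sqrt n$, since $\sigma'[j]^2\le\mu'[j]\int\chi^2p_j\,d\mu$ and $\chi(j)=0$. Summing over $j$ gives $I(\mu',\sigma')\le2I(\mu,\sigma)+\frac2n\int\lambda\,d\mu$. The total information over active actions is now at most $4$. Change the sign of $\sigma'$ if necessary, so that $\sigma'[0]\ge0$.

**Step 2: moving away from the floor.** Let $h=\zeta x\le1$, and let $\mathsf T_h$ translate a measure by $h$. Define
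$$
\mu''=\tfrac17(3\mathsf T_h+3\mathsf T_{2h}+\mathsf T_{3h})\mu',\qquad
\sigma''=\tfrac17(3\mathsf T_h-3\mathsf T_{2h}+\mathsf T_{3h})\sigma'.
$$
This pair is supported on $[(1+\zeta)x,\infty)$, and
$$
\sigma''[0]=\tfrac17\big(1-(1-e^{-h})^3\big)\sigma'[0]\ge\sigma'[0]/10 .
$$

If $h=0$, the information does not increase. Otherwise, let $\xi$ be a sum of three independent uniform variables on $[0,1]$. The integral formula for a third difference gives
$$
7\sigma''[j]=\sigma'[j]+h^3\int\mathbb E\,p_j'''(\lambda+h\xi)\,d\sigma'.
$$
For $0\le y\le3h$, we have $p_j(\lambda+y)\le e^3p_j(\lambda+3h)$. Hence both $\mu'[j]$ and $\int\mathbb E\,p_j(\lambda+h\xi)\,d\mu'$ are at most $7e^3\mu''[j]$. Differentiating the identity $\sum_jp_j(\lambda+y)p_j(\lambda+z)/p_j(\lambda)=e^{yz/\lambda}$ shows that $\sum_jp_j'''(\lambda)^2/p_j(\lambda)=6/\lambda^3$. By Cauchy–Schwarz,
$$
I(\mu'',\sigma'')\lesssim I(\mu',\sigma')+h^6/x^3=I(\mu',\sigma')+\zeta^6x^3 .
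$$
Over active actions, $\sum_a\zeta^6x_a^3\le n^{-3/2}n^{1/2}n=1$. The total information is therefore $O(1)$.

**Step 3: normalization.** For active actions, set
$$
\tilde\mu_a=\eta\mu_a''+(1-\eta)\delta_{(1+\zeta)x_a},\qquad\tilde\sigma_a=\eta\sigma_a''.
$$
For inactive actions, set $\tilde\sigma_a=0$ and $\tilde\mu_a=\delta_{(1+\zeta)x_a}$, except that the atom of action $1$ is moved to the right by a constant $d\ge0$ chosen below. Claims (a) and (b) follow from Steps 1 and 2.

Let $X$ be the sum of $\lambda_a-(1+\zeta)x_a$ over active actions. Its summands are independent and lie in $[0,3\sqrt n]$. Admissibility gives
$$
\mathbb EX\le\eta(m+2\zeta n)\le3\eta m,\qquad\operatorname{Var}X\le9\eta m\sqrt n .
$$
Every $\lambda_a$ is at least $(1+\zeta)x_a$. So $\mathcal G$ holds whenever $n\le\|\lambda\|_1\le(1+\zeta)n$, that is, whenever
$$
(1+\zeta)m-\zeta n\le X+d\le(1+\zeta)m .
$$
If $\zeta n=m$, take $d=\zeta m$. The condition becomes $X\le m$, which fails with probability at most $3\eta$. Otherwise $\zeta n=n^{3/4}<m$, and we take $d=(1+\zeta)m-\zeta n/2-\mathbb EX\ge0$. Chebyshev's inequality bounds the failure probability by $36\eta m\sqrt n/n^{3/2}\le36\eta$. ∎

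## Appendix B: Proof of Lemma 3

We use van der Corput's lemma [Ste93, Chapter VIII, §1.2]. Let $\psi$ be real and smooth on an interval. Suppose either that $\psi'$ is monotone with $|\psi'|\ge\gamma$, or that $|\psi''|\ge\gamma^2$. Then, for a smooth amplitude $A$ on that interval,
$$
\Big|\int Ae^{i\psi}\Big|\lesssim\gamma^{-1}\Big(\sup|A|+\int|A'|\Big). \tag{11}
$$

Write $U=U(x,L)$, and let $K$ be a large universal constant. If $xL\le K$, then $U\le2\sqrt K$ and $u=(1,0,0,\dots)$ suffices. Assume $xL>K$, so that $L\ge1$. The minimizer in (4) satisfies $q_*\le0.47$ and $q_*\asymp\sqrt{x/L}$. Also $\tau:=Lq_*\ge\sqrt K$. Set
$$
\varphi(q)=Lq+\pi x\cot(\pi q),\qquad A(q)=\frac{1-2q}{\sqrt q\,(1+q/q_*)^2},
$$
$$
\tilde u_j=\frac1{2\pi i}\int_{\operatorname{Re}q=1/2}A(q)\,e^{\varphi(q)}\,(1-1/q)^j\,dq .
$$
The square root is the principal one, and vertical lines are oriented upward. On this line, $|1-1/q|=1$ and $|e^{\varphi}|=e^{L/2}$. The integrals converge absolutely and are real by symmetry. We prove
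$$
\sup_{\lambda\ge x}|g_{\tilde u}(\lambda)|\lesssim L^{-1/2},\qquad
\sup_j|\tilde u_j|\lesssim L^{-1/2}e^{L/2},\qquad
\tilde u_0\gtrsim L^{-1/2}e^U. \tag{12}
$$
The lemma then follows with $u=\tilde u/\tilde u_0$.

**The bias.** Summing against $p_j(\lambda)$ replaces $(1-1/q)^j$ by $e^{-\lambda/q}$. For $\lambda\ge x$, the function $e^{\varphi(q)-\lambda/q}$ is bounded on $0<\operatorname{Re}q\le1/2$. The amplitude is of order $|q|^{-1/2}$ at zero and $|q|^{-3/2}$ at infinity. We may therefore move the contour to $q=is$, and by symmetry consider only $s>0$.

There the exponent is $i\psi(s)$, where $\psi(s)=Ls-\pi x\coth(\pi s)+\lambda/s$. With $y=\lambda-x$,
$$
\psi'(s)=L-\frac y{s^2}-\pi^2x\Big(\frac1{(\pi s)^2}-\frac1{\sinh^2(\pi s)}\Big).
$$
By the classical inequality $\cosh t\le(\sinh t/t)^3$, the bracket decreases from $1/3$ to $0$. Hence $\psi''\ge2y/s^3\ge0$. Put $s_0=\sqrt{y/L}$. Outside $[s_0/2,2s_0]$ we have $|\psi'|\ge L/3$, and inside we have $\psi''\ge L/(4s_0)$.

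Also $|A(is)|\le s^{-1/2}$ and $|A'(is)|\lesssim s^{-3/2}$. The range $s\le1/L$ contributes $O(L^{-1/2})$ directly. By (11), so does each of the at most three remaining intervals. This proves the first bound in (12).

**The coefficients.** For $q=1/2+is$ with $s>0$, the integrand is $(-1)^je^{L/2}A(q)e^{i\psi_j(s)}$, where
$$
\psi_j'(s)=L-\pi^2x\operatorname{sech}^2(\pi s)-z(s),\qquad z(s)=\frac{4j}{1+4s^2}.
$$
The function $L-\pi^2x\operatorname{sech}^2(\pi s)$ is increasing and lies in $[L/100,L]$. The amplitude satisfies $|A|\lesssim\min\{s,s^{-3/2}\}$ and $|A'|\lesssim\min\{1,s^{-5/2}\}$.

On the two intervals where $z\ge2L$ or $z\le L/200$, the derivative $\psi_j'$ is monotone and $|\psi_j'|\gtrsim L$. They contribute $O(e^{L/2}/L)$. Between them,
$$
\psi_j''\ge-z'\gtrsim L\min\{s,1/s\}.
$$
By (11), the part of this middle interval in a dyadic block $[t,2t]$ contributes $O(e^{L/2}L^{-1/2}\min\{t^{1/2},t^{-1}\})$. Summing over the blocks proves the second bound in (12).

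**The normalization.** For $j=0$, move the contour to $q=q_*(1+iy)$, and put $\alpha=\pi q_*\in(0,0.47\pi]$. Then
$$
\tilde u_0=\frac{\sqrt{q_*}\,e^U}{2\pi}\int_{\mathbb R}B(y)e^{\tau h(y)}dy,
$$
where
$$
B(y)=\frac{1-2q_*(1+iy)}{\sqrt{1+iy}\,(2+iy)^2},\qquad
h(y)=iy+\frac{\sin^2\alpha}\alpha\big(\cot(\alpha+i\alpha y)-\cot\alpha\big).
$$
We have $h(0)=h'(0)=0$ and $h''(0)=-2\alpha\cot\alpha$, with $\alpha\cot\alpha\asymp1$. For a universal $c>0$,
$$
\operatorname{Re}h(y)=-\frac{\sin\alpha\cos\alpha}\alpha\cdot\frac{\sinh^2(\alpha y)}{\sin^2\alpha+\sinh^2(\alpha y)}\le-\frac{c\,y^2}{1+y^2}.
$$

Since $|B(y)|\lesssim(1+|y|)^{-3/2}$, the range $|y|>1$ contributes $O(e^{-c\tau/2})$ to the integral. On $[-1,1]$, both $B'$ and $h'''$ are bounded uniformly in $\alpha$, the latter because $t\cot t$ is analytic for $|t|<\pi$. On this interval, for a universal $c'>0$,
$$
\big|B(y)e^{\tau h(y)}-B(0)e^{\tau h''(0)y^2/2}\big|\lesssim(|y|+\tau|y|^3)e^{-c'\tau y^2}.
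$$
The integral therefore equals $B(0)\sqrt{\pi/(\tau\alpha\cot\alpha)}+O(1/\tau)$, and $B(0)\ge0.015$. For large $K$, this gives $\tilde u_0\gtrsim\sqrt{q_*/\tau}\,e^U=L^{-1/2}e^U$. ∎

## Appendix C: Proof of Lemma 4

If $x=0$, take $\mu=\sigma=\delta_0$. Let $K$ be a large universal constant. If $0<xL<K$, increase $L$ to $K/x$. This only strengthens the information bound, and it keeps $U\le2\sqrt K$. So assume $xL\ge K$, which implies $L\ge\sqrt{20K}$.

We keep the notation $U,\varphi,q_*,\tau$ from Appendix B. Now $q_*\le1/4$, $\tau\ge1$ and $x\asymp Lq_*^2$.

**The signed measure.** Define
$$
b(q)=\frac{q/q_*}{(1+q/q_*)^5},\qquad H(q)=b(q)\,e^{x/q-\varphi(q)}.
$$
The function $H$ is analytic on $-q_*<\operatorname{Re}q<1$ and vanishes at zero. For $\operatorname{Re}q\ge0$, we have $|b(q)|\le(q_*/|q|)^4$ and $|b'(q)|\lesssim|b(q)|/|q|$. On the imaginary axis, the exponent in $H$ is imaginary, and its derivative has modulus at most $L$.

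Let $\rho\in L^2(\mathbb R)$ be the real function whose Fourier transform is given by $\int\rho(y)e^{-py}dy=H(1/p)$ for $p\in i\mathbb R$. This transform is continuously differentiable, including at $p=0$. By Plancherel's theorem,
$$
\|\rho\|_2^2\lesssim\int|b(is)|^2\frac{ds}{s^2}\lesssim\frac1{q_*},\qquad
\|y\rho\|_2^2\lesssim\int|b(is)|^2(Ls^2+|s|)^2\frac{ds}{s^2}\lesssim\frac{x^2}{q_*}.
$$
Splitting at $|y|=x$ and applying Cauchy–Schwarz gives $\|\rho\|_1\lesssim\sqrt{x/q_*}$.

Put $\beta=\sqrt{xq_*}$, and define on $[x,\infty)$
$$
d\sigma_0=\beta\,\frac{\rho(\lambda-x)}\lambda\,d\lambda,\qquad
\mu_0=|\sigma_0|+\delta_x+\frac{2x^2}{\lambda^3}\,d\lambda .
$$
The measure $\mu_0$ has total mass $O(1)$ and first moment $O(x)$.

**Its generating function.** For $\operatorname{Re}q>0$, Parseval's identity followed by the substitution $p=1/z$ gives
$$
\int_0^\infty\rho(y)e^{-y/q}dy=\frac1{2\pi i}\int_{\operatorname{Re}z=0}H(z)\Big(\frac1z+\frac1{q-z}\Big)dz .
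$$
Move the contour to $\operatorname{Re}z=3/4$, and call the resulting expression $J(q)$. If $\operatorname{Re}q<3/4$, the pole at $z=q$ adds $H(q)$. Thus, for $|\omega|\le1$, $\omega\ne1$ and $q=1/(1-\omega)$ with $\operatorname{Re}q\ne3/4$, and also for real $\omega\le-1$,
$$
F(\omega):=\int\lambda e^{-(1-\omega)\lambda}d\sigma_0
=\beta\Big\{b(q)e^{-\varphi(q)}\mathbf 1\{\operatorname{Re}q<\tfrac34\}+e^{-x/q}J(q)\Big\}. \tag{13}
$$
On the closed unit disc, $F(\omega)=\sum_{j\ge1}j\,\sigma_0[j]\,\omega^{j-1}$.

On the new contour, $\operatorname{Re}(1/z)\le4/3$ and $\operatorname{Re}\cot(\pi z)\ge-1$. Hence $|H(z)|\le\varepsilon(q_*/|z|)^4$, where
$$
\varepsilon=e^{-3L/4+(\pi+4/3)x}\le e^{-L/2}.
$$
If $|\operatorname{Re}q-3/4|\ge10^{-3}$, then $|q/(q-z)|\lesssim|z|$, and therefore
$$
|J(q)|+|q^2J'(q)|\lesssim q_*^4\,\varepsilon . \tag{14}
$$

**Information from counts $j\ge x$.** The unit circle corresponds to $\operatorname{Re}q=1/2$, where $|e^{-\varphi}|=e^{-L/2}$ and $|\varphi'|\le L$. Since $d/d\omega=q^2\,d/dq$, equations (13) and (14) give
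$$
|F|+|F'|/L\lesssim\beta q_*^4e^{-L/2}\qquad(|\omega|=1,\ \omega\ne1).
$$
The function $F$ is continuous at $1$, so it is Lipschitz on the circle. Parseval's identity and Cauchy–Schwarz yield
$$
\sum_{j\ge1}j^3\sigma_0[j]^2\lesssim L\beta^2q_*^8e^{-L}\lesssim x^2e^{-L}.
$$
For $j\ge\max\{1,x\}$, we have $p_j\gtrsim j^{-1/2}$ on $[j,j+\sqrt j]$. The last component of $\mu_0$ then gives $\mu_0[j]\gtrsim x^2/j^3$. These counts contribute $O(e^{-L})$ to $\sum_j\sigma_0[j]^2/\mu_0[j]$.

**Information from counts $1\le j<x$.** On $|\omega|=0.33$, we have $\operatorname{Re}q\ge1/1.33>0.751$. Thus $|F|\lesssim\sqrt x\,\varepsilon e^{-0.67x}$ there, and Cauchy's estimate gives
$$
\sigma_0[j]^2\lesssim x\,\varepsilon^2e^{-1.34x}\,9.2^j .
$$
Stirling's formula gives $\mu_0[j]\ge p_j(x)\gtrsim x^{-1/2}e^{j-x}$. Summing a geometric series, these counts contribute at most a constant times
$$
x^{3/2}\varepsilon^2e^{-1.34x}\,9.2^x\le x^{3/2}e^{-3L/2+9.83x}\lesssim e^{-3L/2+10x}\le e^{-L}.
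$$
Combining the two ranges,
$$
\sum_{j\ge1}\sigma_0[j]^2/\mu_0[j]\lesssim e^{-L}. \tag{15}
$$

**The gap.** Integrating (13) over $1-\omega\in[2,\infty)$ and using (14),
$$
\int e^{-2\lambda}d\sigma_0=\beta\int_0^{1/2}b(q)e^{-\varphi(q)}\frac{dq}{q^2}+O(\beta\varepsilon/x).
$$
The integrand on the right is positive. On $[q_*,q_*(1+\tau^{-1/2})]$, we have $b\asymp1$ and $\varphi''\lesssim\tau/q_*^2$, so $\varphi\le U+O(1)$. The main term is therefore at least a constant times $\beta e^{-U}/(q_*\sqrt\tau)\asymp e^{-U}$. Since $x\ge1/L$, the error term is $O(\sqrt L\,e^{-L/2})$.

Also $\int e^{-2\lambda}d\sigma_0=\sum_{j\ge0}(-1)^j\sigma_0[j]$. By (15) and Cauchy–Schwarz, this differs from $\sigma_0[0]$ by $O(e^{-L/2})$. Since $U\le\varphi(1/4)\le0.41L$, both errors are negligible compared with $e^{-U}$ when $K$ is large. Hence $\sigma_0[0]\gtrsim e^{-U}$.

Finally, take
$$
\sigma=\eta\sigma_0,\qquad\mu=\eta\mu_0+\big(1-\eta\,\mu_0([x,\infty))\big)\delta_x .
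$$
For a small universal $\eta>0$, this is a pair with mean at most $2x$, information at most $e^{-L}$, and $\sigma[0]\gtrsim e^{-U}$. ∎
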